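# Identification of Probabilities up to an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data are drawn i.i.d. from an unknown computable probability mass function, and after each draw an algorithm guesses a program for it. Vitányi and Chater showed that the guesses can be made eventually correct when the target lies in a c.e. or co-c.e. set of halting programs. For the set of all computable targets this is known to be impossible. We determine by how much it fails. The yardstick is the total squared error of the first $N$ guesses, where finitely many guesses may fail to halt. We prove that no algorithm has error $O(\log\log N)$ on every computable coin, even if it need only succeed with a fixed positive probability. This is sharp. For every computable nondecreasing unbounded $h$, one algorithm has error $O(h(N)\log\log N)$ on every typical sequence of every computable probability mass function. The sample frequencies have expected error of order $\log N$. A learner that must settle on a single measure cannot improve on the classical redundancy $\frac12\ln N$, and for dependent data the error is linear. The lower bound combines a change of measure over many scales with an extremal argument that avoids deciding which guesses halt.

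## I. Introduction

A learner observes independent draws from a probability $p$ and knows only that some program computes $p$. How much is this knowledge worth?

Vitányi and Chater [1] show that it is worth a great deal if the program comes from a given computably enumerable (c.e.) or co-c.e. set of halting programs. The learner can then identify $p$ in the limit in the sense of Gold [2], so the squared errors of its guesses have a finite sum. They contrast this with the sample frequencies, which need no assumption on $p$ and only approximate it. The expected squared errors of the first $N$ sample frequencies add up to order $\ln N$.

The set of all computable probabilities cannot be identified [3]. That leaves open the whole range between bounded error and error $\ln N$. A learner might miss identification by an arbitrarily slowly growing amount, or computability alone might be of no use. We show that neither is the case, and that the threshold is at $\ln\ln N$.

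### A. Preliminaries

The alphabet $L$ is the set of natural numbers or a finite subset of it. We write pmf for probability mass function, $\|\cdot\|$ for the Euclidean norm, and $x^n=x_1\ldots x_n$. The pmf of the sample frequencies in $x^n$ is $\hat p_n$. The *coin* with bias $\theta$ is the pmf with $p(1)=\theta$ and $p(0)=1-\theta$. Probability and expectation for i.i.d. draws from it are $P_\theta$ and $\mathbb E_\theta$. An *order* is a computable, nondecreasing, unbounded function from the positive integers to the positive integers.

A *rational pmf* has finite support and rational values. Let $\phi_1,\phi_2,\ldots$ be a standard enumeration of the partial computable functions from positive integers to rational pmfs on $L$. Program $e$ *computes* the pmf $p$ if $\phi_e(n)$ is defined and $\|\phi_e(n)-p\|\le 2^{-n}$ for all $n$. Since the values of $p$ sum to 1, this is equivalent to computing each value to any desired precision.

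A *learner* is a total computable map $A$ from finite data sequences to programs. Its $n$th *guess* $q_n$ is the pmf computed by $A(x^n)$. If there is no such pmf, the guess is *void*. The learner *identifies* $p$ on $x$ if $q_n=p$ for all but finitely many $n$. Identification thus tolerates finitely many void guesses, and we keep this tolerance.

**Definition 1.** The *error* of a learner on data $x$ with target $p$ is
$$\mathrm{err}_N=\sum_{n\le N,\ q_n\text{ not void}}\|q_n-p\|^2 .$$
The learner *attains rate* $g$ on $x$ if only finitely many guesses are void and $\mathrm{err}_N=O(g(N))$.

Constants in $O(\cdot)$ may depend on both $p$ and $x$.

### B. Related work

Identification of effectively listed pmfs goes back to Angluin [4] and was extended in [1]. The estimator of Barron and Cover [5] and the predictor of Solomonoff [6] have bounded error for every computable target, but neither is computable.

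The closest result is due to Bienvenu, Figueira, Monin and Shen [3]. They prove that no learner identifies every computable coin with probability at least a fixed $\delta>0$. This holds even if the guesses need only be measures for which the whole data sequence has bounded randomness deficiency. Barmpalias, Fang and Stephan [7] relate learning of measures to learning of sequences and determine the oracles that permit convergence to a correct program. These results give no rate. In [3] a single guess answers for all future data, so it can be defeated by moving the bias slightly. In Definition 1 a guess is charged once and may then be abandoned, which calls for a different argument. We do borrow from [3] the device of nearly maximizing a lower semicomputable probability (Lemma 2).

Rissanen [8] showed that a fixed code has redundancy at least about $\frac12\ln N$ at almost every bias; see also Barron and Hengartner [9]. The computable biases form a null set, so this does not cover them. Vovk [10] showed that a computable estimator can be superefficient only at computable parameters. An iterated logarithm is known to be the price of testing or estimating at all sample sizes at once [11], [12]. The second-moment calculation over many scales in Claim 1 is of the kind used in adaptive testing [13].

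For deterministic sequences, Podnieks [14] studied predictors that may be undefined finitely often. He showed that prediction with finitely many failures is equivalent to identification. Following whichever program is first seen to fit the data is an old idea, related to Levin's universal search, and Soloveichik [15] used it for statistical learning of classifiers. Diagonal arguments against universal computable prediction are treated in [16], [17].

### C. Results

The main results are in Section II. They are the lower bound (Theorem 1) and the matching upper bound (Theorem 2). Theorem 3 shows that, over a finite alphabet, bounded error is equivalent to identification, so the error does measure the distance from the goal of [1]. Section III shows that the iterated logarithm is lost if the learner must settle on one measure (Theorem 4) or if the data are dependent (Theorem 5).

| Sources | Learner | Best guarantee |
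|---|---|---|
| c.e. or co-c.e. set of pmfs | unrestricted | bounded error [1] |
| all computable pmfs | unrestricted | error $O(h(N)\ln\ln N)$ for any order $h$, but not $O(\ln\ln N)$ |
| all computable coins | settles on a measure | redundancy $(\frac12+o(1))\ln N$ |
| all computable binary measures | unrestricted | error $(\frac12+o(1))N$ |

Section IV transfers the threshold to logarithmic loss, and Section V concludes. Appendices A and B collect the tools, and Appendix C contains the proofs.

## II. Independent Draws from a Computable Probability

**Theorem 1 (I.I.D. Lower Bound).** *For every learner and every $\delta>0$ there are a computable $\theta\in(\frac14,\frac34)$ and an order $h$ such that, with $P_\theta$-probability at least $1-\delta$, either infinitely many guesses are void or*
$$\limsup_{N\to\infty}\frac{\mathrm{err}_N}{h(N)\ln\ln N}=\infty .$$
*In particular, the learner attains rate $\ln\ln N$ on this coin with probability at most $\delta$.*

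Here is the idea. A learner with small error at $\theta$ must keep guessing near $\theta$ while the sample frequency makes its usual excursions. Between times $N$ and $N^8$ there are on the order of $\ln N$ nearly independent scales. At some of them the data look as if the bias were shifted by a small multiple of $\sqrt{\ln\ln N}$ standard deviations. If the bias really is shifted that much, the learner loses $c\ln\ln N$.

One shift gives only the constant $c$, and shifts at widely separated times do not add up on the scale of $\ln\ln N$. We need many shifts close together, and we cannot wait to see whether the intervening guesses halt. We therefore search for a bias and a time at which the error already visible is nearly maximal. If the next guesses halted on data where the error is still small, one more shift would exceed the maximum. So with high probability the error is large or one of the next guesses is void. The construction never needs to know which.

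**Remark 1.** One cannot take $\delta=0$. A learner can extract fair bits from the data, use them to select a program at random, and keep that program. It then identifies every computable coin with $0<\theta<1$ with positive probability.

**Theorem 2 (I.I.D. Upper Bound).** *For every order $h$ there is a learner that attains rate $h(N)\ln\ln N$ for every computable pmf $p$ on $L$. It does so on every sequence typical for $p$, and hence almost surely.*

*Given in addition a c.e. or co-c.e. set $\mathcal A$ of programs that compute pmfs, the learner can be chosen so that on those sequences it converges to a single program for $p$ whenever a member of $\mathcal A$ computes $p$.*

Thus the conclusion of Theorem 1 of [1] can be kept while every other computable target is learned at the new rate.

The guess at time $n$ dovetails the first $h(n)$ programs and follows the first one seen to fit the sample frequencies. The tolerance is that of the law of the iterated logarithm, so a program for $p$ eventually always fits. A wrong program may be followed for a very long time. But if it still fits at time $m$, its squared distance from $p$ is $O((\ln\ln m)/m)$. All its uses up to time $m$ together cost only $O(\ln\ln m)$.

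**Corollary 1.** *Let $|L|\ge2$, and let $h$ be positive and nondecreasing, computable or not. Some learner attains rate $h(N)\ln\ln N$ almost surely for every computable pmf on $L$ if and only if $h$ is eventually at least as large as some order.*

The next theorem is a probabilistic counterpart of the equivalence in [14]. Its proof is a uniform version of the argument by which Vovk [10] computes a point of superefficiency.

**Theorem 3 (Bounded Error and Identification).** *Let $L$ be finite and let $\mathcal C$ be a set of pmfs on $L$. Some learner identifies every $p\in\mathcal C$ almost surely if and only if some learner attains rate $1$ almost surely for every $p\in\mathcal C$.*

Given a good approximation of $p$, one can simulate data from it and feed them to a learner with bounded error. The answers give an approximation twice as good. Iterating this yields a program for $p$.

## III. Measures as Guesses and as Sources

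In this section $L=\{0,1\}$. Theorem 2 of [1] lets the learner guess arbitrary computable measures on $L^\infty$ and asks it to settle on one for which the data are typical. One may hope to cover all computable coins by accepting a measure that fits only approximately. The *redundancy* of a measure $\nu$ on data from the coin $\theta$ is
$$\mathrm{red}_N(\nu)=\ln\frac{P_\theta(x^N)}{\nu(x^N)} .$$
For computable $\theta$, bounded randomness deficiency implies bounded redundancy. The Krichevsky–Trofimov measure [18] has redundancy at most $\frac12\ln N+O(1)$ for all $\theta$ and $x$, with no learning at all. No learner that settles improves the leading term.

**Theorem 4 (Settling on a Measure).** *Let a learner output programs for measures, and let $\nu_n$ be its $n$th guess, void if the program computes no measure. For every $\delta>0$ there is a computable $\theta\in(\frac14,\frac34)$ such that, with $P_\theta$-probability at least $1-\delta$, either infinitely many guesses are void, or for infinitely many $n$ there is an $N\ge n$ with*
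$$\mathrm{red}_N(\nu_n)>\tfrac12\ln N-\ln\ln N .$$
*On this event, if $\nu_n=\nu$ for all large $n$, then $\mathrm{red}_N(\nu)>\frac12\ln N-\ln\ln N$ for infinitely many $N$.*

The proof follows the scheme of [3], with a counting argument in the style of [8] in place of orthogonality.

Now let the source itself be a computable measure $\mu$. The guess $q_n$ is again a pmf, and in Definition 1 we replace $p$ by the law $\mu(\cdot\mid x^n)$ of the next symbol. The constant guess $(\frac12,\frac12)$ has error at most $N/2$. A short diagonal argument shows that nothing better can be guaranteed.

**Theorem 5 (Dependent Data).** *For every learner there is a computable measure $\mu$ such that, $\mu$-almost surely, either infinitely many guesses are void or $\limsup_N \mathrm{err}_N/N\ge\frac12$.*

## IV. Prediction

Let $L$ be finite and $p$ positive on $L$. If the guesses are used to predict the next draw, their regret under logarithmic loss is
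$$\mathrm{reg}_N=\sum_{n\le N,\ q_n\text{ not void}}\ln\frac{p(x_{n+1})}{q_n(x_{n+1})}.$$
By Lemma 4 in Appendix B, almost surely $\mathrm{reg}_N\ge\frac14\mathrm{err}_N-O(1)$. So Theorem 1 holds with regret in place of error.

The same lemma gives $\mathrm{reg}_N\le O(1+\mathrm{err}_N)$ almost surely when the guesses stay bounded away from zero. The guesses in Theorem 2 converge to $p$, by (6) below. Mixing $q_n$ with the uniform pmf at weight $2^{-n}$ therefore keeps them bounded away from zero, and it does not change the rate. The resulting predictor almost surely has regret at most $O(h(N)\ln\ln N)$ for every positive computable $p$.

**Remark 2.** The finitely many void guesses are indispensable. Suppose a learner for coins has no void guess on any input. Evaluate $q_n(1)$ to precision $2^{-n}$ and move the result to the nearest point of $[\frac14,\frac34]$. For $\theta\in(\frac14,\frac34)$ this increases the error by at most a constant. The resulting predictions define one computable measure $\nu$. Apply Theorem 4 to the learner that always guesses $\nu$, and then apply Lemma 4. For some computable coin, with probability at least $1-\delta$, the original learner has $\limsup_N\mathrm{err}_N/\ln N>0$.

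## V. Conclusion

Dropping the c.e. or co-c.e. hypothesis of [1] raises the total squared error from a constant to just above $\ln\ln N$. The additional factor can be any order, and it cannot be a constant. To come this close to identification, a learner must keep revising and must risk guesses that do not halt. For arbitrary dependent data no learner does better than the trivial guess in the worst case.

The lower bounds hold at infinitely many sample sizes, and we do not claim them at all large ones. As in [1], no bound is given on the running time of the guesses or on the moment from which they behave well.

## Appendix

### A. Computability

Program $e$ is *coherent up to $n$* if $\phi_e(1),\ldots,\phi_e(n)$ are defined and $\|\phi_e(j)-\phi_e(k)\|\le2^{-j}+2^{-k}$ for all $j,k\le n$. This is a c.e. condition. A program that computes a pmf is coherent up to every $n$.

**Lemma 1.** *Let $\mathcal A$ be a c.e. or co-c.e. set of programs that compute pmfs. There is a computable list $a_1,a_2,\ldots$ of programs that compute pmfs, containing a program for every pmf computed by a member of $\mathcal A$.*

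*Proof.* The c.e. case is immediate. In the co-c.e. case, define a sequence $r_1,r_2,\ldots$ for each $e$ as follows. Compute $\phi_e(1),\phi_e(2),\ldots$ in turn while enumerating the complement of $\mathcal A$. Put $r_j=\phi_e(j)$ as long as the values are coherent and $e$ has not been enumerated. Once either condition fails, repeat the last accepted value forever, or a fixed rational pmf if there is none.

If $e\in\mathcal A$, then $r_j=\phi_e(j)$ for all $j$. Otherwise the sequence has a final value $r$, and $\|r_j-r\|\le2^{1-j}$. So we can let $a_e$ be a program for $j\mapsto r_{j+1}$. ∎

A real function $f$ on finite objects is *lower semicomputable* if the relation $f(t)>v$, with $v$ rational, is c.e.

A *trial* is a triple $t=(\theta,N,r)$ with $\theta\in(\frac14,\frac34)$ rational, $N\ge16$ an integer, and $r\ge1$ rational. A *region* is a pair $(I,m)$, where $I\subseteq(\frac14,\frac34)$ is a nonempty open interval with rational endpoints and $m\ge16$ is an integer. It contains the trials with $\theta\in I$ and $N,r\ge m$. A *subregion* of it is a region $(I',m')$ with $I'\subseteq I$ and $m'\ge m$.

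**Lemma 2.** *Let $f$ be a bounded function on trials, $R$ a region, and $\eta>0$. There are a subregion $R'$ of $R$ and a rational $v$ such that $f<v+\eta$ throughout $R'$, and every subregion of $R'$ contains a trial with $f>v$.*

*Proof.* Let $w$ be the infimum, over all subregions of $R$, of the supremum of $f$ on the subregion. Choose $R'$ on which the supremum is less than $w+\eta/2$, and a rational $v\in(w-\eta/2,w)$. ∎

The choice of $R'$ and $v$ is not effective. They are finite data, which we build into the program for the bias we construct.

### B. Typicality and probabilistic estimates

We use Solovay's form of Martin-Löf's definition [19]. A sequence is *typical* for a computable measure if it lies in only finitely many $U_k$ whenever the sets $U_k$ are uniformly effectively open and their measures have a finite sum. For finite $L$ this is equivalent to the definition in [1]. Typical for a pmf means typical for its i.i.d. measure.

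Put $\lambda(n)=5\lceil\log_2\lceil\log_2(n+2)\rceil\rceil$. This function is computable and nondecreasing. It is at least $5$, it is $O(\ln\ln n)$, and it is at least $5\ln\ln n$ for $n\ge3$. The following is a standard weak form of the law of the iterated logarithm.

**Lemma 3.** *For every pmf $p$, almost surely $n\|\hat p_n-p\|^2\le\lambda(n)$ for all large $n$. If $p$ is computable, this holds on every typical sequence.*

*Proof.* The sequence $Y_n=n\|\hat p_n-p\|$ is the norm of a martingale, hence a submartingale. Also $\mathbb EY_m\le(\mathbb EY_m^2)^{1/2}\le\sqrt m$. Changing one draw changes $Y_m$ by at most $\sqrt2$. The bounded differences inequality [20], in its exponential-moment form, gives $\mathbb E e^{s(Y_m-\mathbb EY_m)}\le e^{s^2m/4}$. Doob's maximal inequality with $s=2u/m$ yields
$$\Pr\Big(\max_{n\le m}Y_n>\sqrt m+u\Big)\le e^{-u^2/m}.$$
Hence the event $U_k=\{\max_{n\le2^k}Y_n>2^{k/2}(1+\sqrt{2\ln k})\}$ has probability at most $k^{-2}$. These events are uniformly effectively open when $p$ is computable. For $k=\lceil\log_2n\rceil$, outside $U_k$ we have
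$$n\|\hat p_n-p\|^2\le2\big(1+\sqrt{2\ln k}\big)^2=(4+o(1))\ln\ln n .$$
The Borel–Cantelli lemma and the definition of typicality finish the proof. ∎

**Lemma 4.** *Let $L$ be finite and $p$ positive. Almost surely $\mathrm{reg}_N\ge\frac14\mathrm{err}_N-O(1)$. If the nonvoid guesses are always positive, then $\mathrm{reg}_N\le O(1+\mathrm{err}_N)$ almost surely on the event that their values are bounded away from zero.*

*Proof.* Whether $q_n$ is void depends only on $x^n$. For every pmf $q$,
$$\sum_ap(a)\sqrt{q(a)/p(a)}=1-\tfrac12\sum_a\big(\sqrt{p(a)}-\sqrt{q(a)}\big)^2\le e^{-\|p-q\|^2/8}.$$
So $\exp(\mathrm{err}_N/8-\mathrm{reg}_N/2)$ is a nonnegative supermartingale, and is almost surely bounded.

For positive $q$ we have $\sum_ap(a)^2/q(a)=1+\chi(q)$, where $\chi(q)=\sum_a(p(a)-q(a))^2/q(a)$. So $\exp(\mathrm{reg}_N-\sum_n\chi(q_n))$, with the sum over the nonvoid guesses up to $N$, is also a nonnegative supermartingale. Finally, $\chi(q)\le\|p-q\|^2/\min_aq(a)$. ∎

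### C. Proofs of the theorems

**Proof of Theorem 1 (I.I.D. Lower Bound).** Let $A$ be the learner, and let $F(y)$ be the value of the pmf $\phi_{A(y)}(|y|)$ at the letter 1. Then $F$ is partial computable, with rational values in $[0,1]$. If $q_n$ is not void, $F(x^n)$ is defined and within $2^{-n}$ of $q_n(1)$. Put
$$S_{M,N}(\theta)=\sum_{M<n\le N,\ F(x^n)\text{ defined}}(F(x^n)-\theta)^2,\qquad S_N=S_{0,N},\qquad \ell(N)=\ln\ln N .$$
Note that $\ell(N)\ge1$ for $N\ge16$. Let $D_N$ be the event that $F(x^n)$ is defined for all $n$ with $N<n\le N^8$.

If the target is the coin $\theta$ and only finitely many guesses are void, then
$$S_N(\theta)\le2\,\mathrm{err}_N+O(1).\tag{1}$$
If $|\theta-\theta'|\le N^{-2}$ and $u$ is a function of $x^N$ with values in $[0,1]$, then
$$|S_N(\theta)-S_N(\theta')|\le 2/N,\qquad|\mathbb E_\theta u-\mathbb E_{\theta'}u|\le1/N.\tag{2}$$
The second inequality follows by coupling the $N$ draws. Put $c=1/100$.

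**Claim 1.** *For every $\epsilon>0$ the following holds for all sufficiently large $N$. Let $\theta\in(\frac14,\frac34)$ be rational, and let $B$ be an event determined by $x^N$ with $P_\theta(B\cap D_N)\ge\epsilon$. Then there is a rational $\theta'$ with $|\theta'-\theta|\le N^{-2}$ and*
$$P_{\theta'}\big(B\cap\{S_{N,N^8}(\theta')\ge c\,\ell(N^8)\}\big)\ge\epsilon/3 .$$

*Proof.* Let $k$ range over the integers with $N^6\le4^k\le N^8$. Their number is $K=\log_2N+O(1)$. Put
$$a=\big\lfloor\sqrt{(\ln K)/12}\big\rfloor,\qquad\theta_k=\theta+a2^{-k}.$$
For large $N$ we have $|\theta_k-\theta|\le aN^{-3}\le N^{-2}$ and $a^2/8\ge c\,\ell(N^8)$.

Let $H=\{S_{N,N^8}(\theta)\ge a^2/8\}$. If $P_\theta(B\cap H)\ge\epsilon/2$, take $\theta'=\theta$. Otherwise the event $G=(B\cap D_N)\setminus H$ has $P_\theta(G)\ge\epsilon/2$.

Fix $k$ and $x\in G$, and consider the vector of values $F(x^n)$ for $4^k/2<n\le4^k$. All its entries are defined, and its distance from the constant vector $\theta$ is less than $a/\sqrt8$. The constant vectors $\theta$ and $\theta_k$ are at distance $a/\sqrt2$. So its distance from the constant vector $\theta_k$ is at least $a/\sqrt8$. Therefore
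$$G\subseteq G_k:=B\cap\{S_{N,4^k}(\theta_k)\ge a^2/8\}.$$

The event $G_k$ is determined by the first $4^k$ draws. Let $Z_k$ be the likelihood ratio of $P_{\theta_k}$ to $P_\theta$ on those draws. Then
$$P_{\theta_k}(G_k)=\mathbb E_\theta[Z_k1_{G_k}]\ge\mathbb E_\theta[Z_k1_G].$$
We have $\mathbb E_\theta Z_k=1$. For $j\le k$, independence and $\theta(1-\theta)>1/6$ give
$$\mathbb E_\theta Z_jZ_k=\Big(1+\frac{a^22^{-j-k}}{\theta(1-\theta)}\Big)^{4^j}\le\exp(6a^22^{j-k})\le1+2^{j-k}\sqrt K .$$
The last step uses convexity of the exponential and $e^{6a^2}\le\sqrt K$. Since $\sum_{j,k}2^{-|j-k|}\le3K$, the average $\bar Z$ of the $Z_k$ has variance at most $3/\sqrt K$. Hence
$$\frac1K\sum_kP_{\theta_k}(G_k)\ge\mathbb E_\theta[\bar Z1_G]\ge P_\theta(G)-\mathbb E_\theta|\bar Z-1|\ge\frac\epsilon2-\frac{\sqrt3}{K^{1/4}} .$$
For large $N$ this is at least $\epsilon/3$, so some $\theta_k$ serves as $\theta'$. How large $N$ must be depends only on $\epsilon$. ∎

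We now choose the trials at which the visible error is nearly maximal. Fix a rational $\epsilon$ with $0<\epsilon\le\min(\delta,1)/4$. Define
$$f_1(\theta,N,r)=P_\theta\big(S_N(\theta)>r\ell(N)\big).$$
Apply Lemma 2 to $f_1$ with tolerance $\epsilon$, obtaining a region $R_1=(I_1,m_1)$ and a rational $v_1$. Put $b=m_1+1$ and
$$f_2(\theta,N,r)=\mathbb E_\theta\min\Big\{1,\frac{S_N(\theta)}{b\,\ell(N)}\Big\},\qquad f=f_1+\epsilon f_2,\qquad\eta=\frac{c\,\epsilon^2}{6b}.$$
Apply Lemma 2 to $f$ inside $R_1$ with tolerance $\eta$, obtaining $R_2=(I_2,m_2)$ and $v_2$.

Call a trial in $R_2$ *extremal* if $f>v_2$ there. Every subregion of $R_2$ contains an extremal trial. The sums $S_N(\theta)$ can only grow as more values of $F$ are computed. So $f$ is lower semicomputable, and the extremal trials form a c.e. set.

As a subregion of $R_1$, the region $R_2$ contains a trial with $f\ge f_1>v_1$. Hence $v_2+\eta>v_1$. Since $f_2\le1$ and $\eta\le\epsilon$, every extremal trial $t$ satisfies
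$$f_1(t)>v_2-\epsilon>v_1-2\epsilon.\tag{3}$$

**Claim 2.** *There is an $m_3$ such that every extremal trial $t=(\theta,N,r)$ with $N,r\ge m_3$ and $[\theta-N^{-2},\theta+N^{-2}]\subseteq I_2$ satisfies*
$$P_\theta\big(D_N\cap\{S_N(\theta)\le r\ell(N)\}\big)<4\epsilon .$$

*Proof.* We take $m_3\ge2m_2$, and large enough for Claim 1 and the estimates below. Let $B=\{S_N(\theta)\le m_1\ell(N)\}$. The trial $(\theta,N,m_1)$ lies in $R_1$, so the complement of $B$ has probability less than $v_1+\epsilon$. With (3) this gives
$$P_\theta\big(m_1\ell(N)<S_N(\theta)\le r\ell(N)\big)<3\epsilon .$$
It remains to show that $P_\theta(B\cap D_N)<\epsilon$.

Suppose not, and take $\theta'$ from Claim 1. Put $N'=N^8$ and $t'=(\theta',N',r/2)$. Then $t'$ lies in $R_2$. By (2), for every $x$,
$$S_{N'}(\theta')\ge S_N(\theta)-2/N+S_{N,N'}(\theta').\tag{4}$$
The ratio $\rho=\ell(N)/\ell(N')$ is less than 1 and tends to 1. So for large $N$, the inequality $S_N(\theta)>r\ell(N)$ implies
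$$S_{N'}(\theta')>r(\ell(N)-2/N)\ge(r/2)\ell(N').$$
By (2), it follows that $f_1(t')\ge f_1(t)-1/N$.

To compare the values of $f_2$, put
$$u=\min\Big\{1,\frac{S_N(\theta)}{b\ell(N)}\Big\},\qquad u'=\min\Big\{1,\frac{S_{N'}(\theta')}{b\ell(N')}\Big\},\qquad V=B\cap\{S_{N,N'}(\theta')\ge c\ell(N')\}.$$
We assert that, for every $x$,
$$u'\ge\rho u-2/N+(c/b)1_V .$$
By (4), the right side is at most $S_{N'}(\theta')/(b\ell(N'))$. It is also at most 1. This is clear off $V$, and on $V$ we have $u\le m_1/b$ and $m_1+c\le b$. The assertion follows.

Take expectations under $P_{\theta'}$, using (2) and $P_{\theta'}(V)\ge\epsilon/3$. This gives
$$f_2(t')\ge\rho f_2(t)-3/N+c\epsilon/(3b).$$
Combining the two comparisons,
$$f(t')\ge f(t)+2\eta-(1-\rho)-4/N .$$
For large $N$ this exceeds $v_2+\eta$, contrary to the choice of $R_2$. ∎

We construct the bias in stages, starting from $J_0=I_2$ and $N_0=0$. At stage $i\ge1$, search for an extremal trial $(\theta_i,N_i,r_i)$ with
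$$N_i>N_{i-1},\qquad N_i,r_i\ge\max(m_3,i^2+1),\qquad[\theta_i-N_i^{-2},\theta_i+N_i^{-2}]\subseteq J_{i-1}.$$
The search halts, because the subregion formed by the middle third of $J_{i-1}$ and any large $m$ contains an extremal trial. Let $J_i$ be the open interval with centre $\theta_i$ and radius $N_i^{-16}$. Its closure lies in $J_{i-1}$. The intervals therefore have exactly one common point $\theta$, and it is computable.

By (2), $S_{N_i}(\theta)\le i^2\ell(N_i)$ implies $S_{N_i}(\theta_i)\le r_i\ell(N_i)$. The event of Claim 2 for the $i$th trial is determined by the first $N_i^8$ draws. Applying (2) with $N_i^8$ in place of $N$, we get
$$P_\theta\big(D_{N_i}\cap\{S_{N_i}(\theta)\le i^2\ell(N_i)\}\big)\le4\epsilon+N_i^{-8}.\tag{5}$$

By Fatou's lemma, the probability that the event in (5) occurs for all large $i$ is at most $4\epsilon\le\delta$. Take an $x$ for which it fails infinitely often, and suppose only finitely many guesses on $x$ are void. Then $x\in D_{N_i}$ for all large $i$. So $S_{N_i}(\theta)>i^2\ell(N_i)$ for infinitely many $i$. The function $h(N)=\min\{i\ge1:N_i\ge N\}$ is an order with $h(N_i)=i$, and the theorem follows from (1). ∎

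**Proof of Theorem 2 (I.I.D. Upper Bound).** Take the list $a_1,a_2,\ldots$ of Lemma 1, with $\mathcal A$ empty if none is given. Say that program $e$ *fits* $x^n$ if it is coherent up to $n$ and
$$n\|\phi_e(n)-\hat p_n\|^2\le2\lambda(n).$$
This condition is c.e., and it is decidable for the programs $a_i$. On input $x^n$ the learner acts as follows.

1. If some $a_i$ with $i\le h(n)$ fits $x^n$, output the one with least $i$.
2. Otherwise output, without running it, the following program: on any input, dovetail the programs $e\le h(n)$ in a fixed manner until one is seen to fit $x^n$, and return its value $\phi_e(n)$.

The learner always halts. A guess made in step 2 is void if the search fails, and is the rational pmf $\phi_e(n)$ otherwise. Charge each nonvoid guess to the fitting program $e$ that it uses. In both steps, $\|q_n-\phi_e(n)\|\le2^{-n}$.

Let program $e^*$ compute $p$, and let $x$ be typical for $p$. Choose $n_0$ such that $h(n_0)\ge e^*$ and the bound of Lemma 3 holds for all $n\ge n_0$. For such $n$, every program $e$ that computes $p$ fits $x^n$, because
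$$\sqrt n\,\|\phi_{e}(n)-\hat p_n\|\le\sqrt n\,2^{-n}+\sqrt{\lambda(n)}\le\sqrt{2\lambda(n)} .$$
So no guess from time $n_0$ on is void.

Fix $N\ge n_0$. The guesses at times $n_0,\ldots,N$ are charged to at most $2h(N)$ programs. Let $e$ be one of them, and let $m$ be the last of these times charged to it. Since $e$ fits $x^m$ and $(1+\sqrt2)^2<6$, we have $\|\phi_e(m)-p\|\le\sqrt{6\lambda(m)/m}$. By coherence, every time $n\le m$ charged to $e$ satisfies
$$\|q_n-p\|\le3\cdot2^{-n}+\sqrt{6\lambda(m)/m}.\tag{6}$$
The total error charged to $e$ is therefore at most
$$\sum_{n\le m}\big(18\cdot4^{-n}+12\lambda(m)/m\big)\le6+12\lambda(N).$$
Each guess before time $n_0$ costs at most 2. Hence
$$\mathrm{err}_N\le2n_0+2h(N)\big(6+12\lambda(N)\big)=O(h(N)\ln\ln N).$$

Finally, suppose the list contains a program for $p$, and let $a_k$ be the first. It fits for all $n\ge n_0$. Each $a_i$ with $i<k$ computes a different pmf, so it fits only finitely often, since $\hat p_n\to p$ and $\lambda(n)/n\to0$. The output is therefore eventually always $a_k$. ∎

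**Proof of Corollary 1.** Sufficiency is Theorem 2. For necessity, name two letters 0 and 1 and apply the proof of Theorem 1 to the given learner with $\epsilon=1/8$. Almost surely only finitely many guesses are void, so $P_\theta(D_{N_i})\to1$. By (1) there is a constant $C$ such that, with probability more than $3/4$, we have $S_N(\theta)\le Ch(N)\ell(N)$ for all $N\ge16$. Comparison with (5) gives $Ch(N_i)>i^2$ for all large $i$. Since $h$ is nondecreasing, it is eventually at least $\max\{i:N_i\le N\}$, which agrees with an order for $N\ge N_1$. ∎

**Proof of Theorem 3 (Bounded Error and Identification).** Identification clearly gives bounded error. Conversely, let $A$ attain rate 1 almost surely on every member of $\mathcal C$. For $y$ of length $2n$ put
$$G(y)=\frac1n\sum_{n<j\le2n}\phi_{A(y^j)}(j),$$
defined when all its terms are. Let $p\in\mathcal C$. Almost surely $G(x^{2n})$ is defined for all large $n$, and by convexity
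$$n\|G(x^{2n})-p\|^2\le\sum_{n<j\le2n}\|\phi_{A(x^j)}(j)-p\|^2\to0.\tag{7}$$

We describe a new learner. On input $x^t$, let $L'$ be the set of letters seen and $s$ the least positive sample frequency. Put
$$\gamma=s/100,\qquad n_j=4^j\lfloor\sqrt t\rfloor,\qquad r_0=\hat p_t .$$
Given $r_j$, search for a rational pmf $r_{j+1}$ on $L'$ with the following c.e. property: on $2n_j$ independent draws from $r_j$, with probability more than $\frac12$, the value of $G$ is defined and within $2\gamma/\sqrt{n_j}$ of $r_{j+1}$. The learner outputs a program for $j\mapsto r_j$.

Let $s_0$ be the least positive value of $p$. By Lemma 3 and (7), almost surely the following hold for all large $t$.

- The set $L'$ is the support of $p$, and $s_0/200\le\gamma\le s_0/50$.
- We have $\|r_0-p\|\le6\gamma/\sqrt{n_0}$.
- For every $n\ge n_0$, on $2n$ draws from $p$, with probability at least $0.9$ the value of $G$ is defined and within $s_0/(200\sqrt n)\le\gamma/\sqrt n$ of $p$.

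For such $t$ we show by induction that $r_j$ is defined and $\|r_j-p\|\le6\gamma/\sqrt{n_j}$. Assume this for $j$. The Kullback–Leibler divergence satisfies
$$D(r_j\|p)\le\|r_j-p\|^2/s_0\le0.0144/n_j .$$
By Pinsker's inequality, the laws of $2n_j$ draws from $r_j$ and from $p$ differ by at most $0.12$ on every event. So under $r_j$, with probability at least $0.78$, the value of $G$ is defined and within $\gamma/\sqrt{n_j}$ of $p$.

Every rational pmf on $L'$ within $\gamma/\sqrt{n_j}$ of $p$ thus has the required property, and the search halts. Whichever $r_{j+1}$ it returns, two events of probability more than $\frac12$ must intersect. Hence $\|r_{j+1}-p\|\le3\gamma/\sqrt{n_j}=6\gamma/\sqrt{n_{j+1}}$, completing the induction. Since $6\gamma/\sqrt{n_j}\le2^{-j}$, the program computes $p$. ∎

**Proof of Theorem 4 (Settling on a Measure).** A program computes a measure $\nu$ if on every input $(y,k)$ it returns a rational within $2^{-k}$ of $\nu(y)$. Say that a program is *$\theta$-caught at $y$* if on some input $(y,k)$ it returns a value $z$ with
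$$z+2^{-k}<P_\theta(y)\frac{\ln|y|}{\sqrt{|y|}} .$$
A program for $\nu$ is $\theta$-caught at $x^N$ exactly when $\mathrm{red}_N(\nu)>\frac12\ln N-\ln\ln N$.

Let $W(\theta,N,r)$ be the event that $A(x^n)$ is $\theta$-caught at $x^{n'}$ for some $n,n'$ with $r\le n\le n'\le N$. We allow $N=\infty$. The set of $\theta$ for which a given program is $\theta$-caught at a given string is effectively open. Hence so is $\{\theta:P_\theta(W(\theta,N,r))>v\}$, uniformly in $N$, $r$ and the rational $v$.

We may assume $\delta$ is rational. Apply Lemma 2 to $f(\theta,N,r)=P_\theta(W(\theta,N,r))$ with tolerance $\delta$, obtaining $(I,m)$ and $v$. By openness, the upper bound passes from rational to real biases:
$$P_{\theta'}(W(\theta',N,m))\le v+\delta\qquad\text{for all real }\theta'\in I\text{ and all }N\ge m.\tag{8}$$
The sets $\{\theta\in I:P_\theta(W(\theta,\infty,r))>v\}$, for $r=1,2,\ldots$, are uniformly effectively open and dense in $I$. A search for nested intervals gives a computable $\theta$ in all of them. The decreasing intersection $W=\bigcap_rW(\theta,\infty,r)$ then has $P_\theta(W)\ge v$.

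Let $T_M$ be the event that the $M$th guess is not void, and $T$ the event that $T_M$ occurs for all large $M$. It suffices to show that $P_\theta(T\setminus W)\le\delta$.

Suppose not. Then $P_\theta(T\cup W)>v+\delta$. Every sequence in $T\cup W$ lies in $T_M\cup W(\theta,M,m)$ for all large $M$. So there are $M\ge m$ and $\kappa>0$ such that
$$P_{\theta'}\big(T_M\cup W(\theta',M,m)\big)>v+\delta+\kappa\tag{9}$$
holds at $\theta'=\theta$. By openness it holds for all $\theta'$ in an open interval $J\subseteq I$.

Let $\xi$ be the sum of the measures guessed on strings of length $M$. Its total mass is at most $2^M$. Put
$$Q_N(\theta')=P_{\theta'}\Big(P_{\theta'}(x^N)\le\xi(x^N)\frac{\sqrt N}{\ln N}\Big),\qquad w=\sqrt{\frac{\ln N}{N}} .$$
By Chebyshev's inequality, the strings whose frequency of ones differs from $\theta'$ by more than $w$ contribute at most $1/(4\ln N)$ to $Q_N(\theta')$. For a fixed string, the other values of $\theta'$ lie in an interval of length $2w$. Hence
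$$\int_0^1Q_N(\theta')\,d\theta'\le\frac1{4\ln N}+2w\cdot2^M\frac{\sqrt N}{\ln N}=\frac1{4\ln N}+\frac{2^{M+1}}{\sqrt{\ln N}}\to0 .$$

Choose $N\ge M$ and $\theta'\in J$ with $Q_N(\theta')<\kappa$. On $T_M$, outside the event defining $Q_N(\theta')$, the $M$th guess is $\theta'$-caught at $x^N$. So (9) gives $P_{\theta'}(W(\theta',N,m))>v+\delta$, contradicting (8). ∎

**Proof of Theorem 5 (Dependent Data).** Let $F$ be as in the proof of Theorem 1. For a string $\tau$, let $\mu_\tau$ be the measure that emits $\tau$ and then tosses a fair coin. If for some $\tau$ the value $F(x^n)$ is $\mu_\tau$-almost surely undefined for infinitely many $n$, take $\mu=\mu_\tau$.

Otherwise fix any $\tau$, and let $F^*$ extend $F$ by the value $\frac12$. Under $\mu_\tau$, for $n\ge|\tau|$, the conditional mean of $(F^*(x^n)-x_{n+1})^2$ given $x^n$ is at least $\frac14$. By the strong law for bounded martingale differences, the averages of these terms almost surely have lower limit at least $\frac14$. With positive probability, $F(x^n)$ is also defined for all large $n$. So for every $\tau$ and $i$ there is a proper extension $y$ of $\tau$ with
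$$\sum_{n<|y|,\ F(y^n)\text{ defined}}(F(y^n)-y_{n+1})^2>\Big(\frac14-\frac1i\Big)|y| .$$

This condition is c.e. Searching for such extensions for $i=1,2,\ldots$ in turn produces a computable sequence $x$. Let $\mu$ be the point mass at $x$. A nonvoid guess then has error $2(q_n(1)-x_{n+1})^2$, and $|q_n(1)-F(x^n)|\le2^{-n}$. If only finitely many guesses are void, it follows that $\limsup_N\mathrm{err}_N/N\ge\frac12$. ∎
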